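# Recovering the Mertens Value via Robust Shapley Values of Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games with a continuum of players model large finite games, so their value should reflect the Shapley values of those games. For non-differentiable markets and multi-house voting games this link has been missing. Approximations by equal players produce Gaussian fluctuations, whereas the value axioms lead to the Cauchy formula of Mertens. We show that the Cauchy formula is a limit of expected Shapley values when the sizes of the finite players follow Zipf's law. We then remove the randomness by adapting a robustness argument for SHAP explanations. The result is a partition value, in the sense of Neyman and Tauman, on Neyman's entire space of vector measure games. It agrees with the Mertens formula wherever that formula is defined. Finally, we prove that no single deterministic sequence of partitions can serve all these games.

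## 1 INTRODUCTION

The Shapley value has two classical extensions to a continuum of players. The axiomatic approach asks for a linear, positive, efficient and symmetric operator (Aumann and Shapley, 1974). The asymptotic approach groups the players into finitely many cells and takes a limit of Shapley values (Kannai, 1966). The approaches agree on smooth games. On non-smooth games the limit can depend on the grouping.

Consider a market with five types of traders and worth
$$\min\{x_1,\ (x_2+x_3)/2,\ (x_4+x_5)/2\},$$
where $x_j$ is the fraction of type $j$ present. Symmetry forces the first type to receive $1/3$. If every type is cut into equally many equal cells, the central limit theorem gives it $\frac14+\frac1{2\pi}\arcsin\frac23\approx0.366$.

Mertens (1988) obtained a symmetric value by averaging derivatives over Cauchy perturbations, and Neyman (2001) constructed such a value for general vector measure games. Both use the Cauchy law because of its invariance. Can their formula be reached from finite games? In the terminology of Neyman and Tauman (1979), is there a *partition value* on these games, and is the Mertens value one? To our knowledge this has remained open. We answer both questions affirmatively for vector measure games.

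We draw on an idea from explainable machine learning. Khan et al. (2024) observe that SHAP is a fixed weighted combination of predictions at masked inputs, and that masking keeps nearby inputs nearby. Regularity of the predictor therefore passes to its attributions. We regard the *vector of cell sizes* as the input being explained. Robustness lets us deform one partition into another without large jumps in the Shapley value. An average over random partitions is then nearly attained by a single partition.

**Contributions:**

- We give a random grouping whose expected Shapley values reproduce the Cauchy formula, even for discontinuous games (Theorems 1 and 2).
- We construct a partition value on Neyman's space that extends the Mertens formula (Theorem 3). The space contains the finite-type market games and the closed algebra generated by $bv'NA$.
- We show that a deterministic sequence of partitions must depend on the game (Theorem 4).

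## 2 RELATED WORKS

**Limits of finite games.** The space $bv'NA$ is the closed span of games $f\circ\mu$, where $\mu$ is one non-atomic probability measure and $f$ has bounded variation and is continuous at $0$ and $1$. These games have asymptotic values (Neyman, 1981). The three-handed glove game does not (Aumann and Shapley, 1974), and Hart (1977) found a general obstruction for markets. Neyman and Tauman (1979) introduced partition values and constructed them on spaces generated by products of scalar measure games with at most two discontinuous factors. Hart (1980) used nearly equal cells to obtain a Gaussian formula, which is symmetric only under maps preserving a population measure. Our result keeps full symmetry and requires no product structure.

**Values of non-differentiable games.** Tauman (1981) constructed a value for glove games. The Cauchy average and the preliminary integration along the diagonal are due to Mertens (1988). The use of a generalized limit to cover all vector measure games is due to Neyman (2001). Haimanko (2002) characterized the Mertens value on finite-type markets, and Edhan (2013) compared the two constructions. Neyman (2002) surveys the area. Our operator is a version of Neyman's, so its existence as a value is known. The new assertion is that it is a limit of Shapley values.

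**Robustness of attributions.** Khan et al. (2024) bound changes in SHAP using deterministic or probabilistic Lipschitzness of the predictor. Lin et al. (2023) treat further removal rules. Our games can jump, so their bounds do not apply directly. Lemma 3 follows the same mask-by-mask comparison and shows that the masks at which jumps occur contribute little.

## 3 PARTITION VALUES AND ZIPF SPLITTING

Coalitions are Borel subsets of $I=[0,1]$. A *game* is a real function $v$ on coalitions with $v(\emptyset)=0$. Its norm $\|v\|$ is the supremum of $\sum_k|v(S_k)-v(S_{k-1})|$ over finite increasing chains. Games of finite norm form the Banach space $BV$.

A linear subspace of $BV$ is *symmetric* if it is closed under $v\mapsto v\circ\theta$ for every Borel automorphism $\theta$ of $I$. A *value* on it is a linear map $\varphi$ into the finitely additive games in $BV$ such that
$$\varphi v(I)=v(I),\qquad \varphi(v\circ\theta)=(\varphi v)\circ\theta,\qquad \varphi v\ge0\ \text{ for monotone }v .$$

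All partitions are finite and Borel. Empty cells are allowed, since they are null players. A partition $\Pi$ turns $v$ into a finite game whose players are its cells. If $S$ is a union of cells, $\psi_\Pi v(S)$ denotes their total Shapley value.

A player's Shapley value is its expected marginal contribution in a uniformly random order. Hence
$$\sum_{B\in\Pi}|\psi_\Pi v(B)|\le\|v\|. \tag{1}$$
We also use Owen's (1972) formula. It expresses the Shapley value as the integral over $t\in[0,1]$ of the expected marginal contribution when every other player is present independently with probability $t$.

**Definition 1.** *Partition value* (Neyman and Tauman, 1979): A sequence $(\Pi_k)$ is *$S$-admissible* if each partition refines the previous one, $\Pi_1$ refines $\{S,I\setminus S\}$, and the cells generate the Borel sets. A value $\varphi$ is a *partition value* if, for every $v$ in its domain and every $S$, some $S$-admissible sequence satisfies $\psi_{\Pi_k}v(S)\to\varphi v(S)$.

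If for each $S$ all $S$-admissible sequences give the same limit, that limit is the *asymptotic value*.

Let $Q$ consist of the games $v=f\circ\mu\in BV$, where $\mu=(\mu_1,\dots,\mu_d)$ is a vector of non-atomic probability measures and $f$, defined on the range of $\mu$, is continuous at $0$ and at $\mathbf 1=\mu(I)$. This is a symmetric algebra. Its closure $\overline Q$ is the space of Neyman (2001). After discarding redundant components, we assume the $\mu_i$ are linearly independent.

**Definition 2.** *Mertens value of a vector measure game* (Mertens, 1988): Suppose that, for every $y\in\mathbb R^d$, the limit
$$Df(y)=\lim_{\delta\downarrow0}\frac1{2\delta}\int\big[f(t\mathbf 1+\delta y)-f(t\mathbf 1-\delta y)\big]\,dt \tag{2}$$
exists. The integral is over those $t\in[0,1]$ for which both arguments lie in the range of $\mu$. Let $\|y\|_\mu$ be the total variation of the measure $y\cdot\mu$, and let $\rho_\mu$ be the probability density with characteristic function $e^{-\|y\|_\mu}$. Then
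$$\varphi^{\mathrm M}v(S)=\int_{\mathbb R^d}\rho_\mu(y)\,\partial_{\mu(S)}Df(y)\,dy .$$

Here $\partial_e$ is the derivative in direction $e$. The proof of Theorem 2 shows that $Df$ is Lipschitz, so the integral is defined.

**Reduction to finitely many types.** Let $[x]$ be the coordinatewise projection of $x\in\mathbb R^m$ onto $[0,1]^m$. Let $\mathcal G_m$ consist of the functions $g:\mathbb R^m\to\mathbb R$ such that:

- $g(x)=g([x])$ and $g(0)=0$;
- $g$ is continuous at $0$ and $\mathbf 1$;
- the supremum $\|g\|$ of its variation along coordinatewise increasing chains is finite.

For $v=f\circ\mu\in Q$ and a partition $P=(P_1,\dots,P_m)$, put
$$g_P(x)=f\Big(\sum_j[x]_j\,\mu(P_j)\Big).$$
By Lyapunov's theorem, each $P_j$ can be cut into pieces whose vector measures are prescribed fractions of $\mu(P_j)$. Every finite increasing chain in the cube is therefore realized by a chain of coalitions. Thus $g_P\in\mathcal G_m$, and $g_P$ is nondecreasing when $v$ is monotone. Applying Lyapunov's theorem to two representations together shows that $g_P$ depends only on $v$ and $P$, and is linear in $v$.

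A *splitting* is an $m\times M$ array $s$ of positive numbers whose rows sum to $1$. For a mask $z\in\{0,1\}^{m\times M}$, let $X(s,z)_j=\sum_a s_{ja}z_{ja}$. Write $\Psi_j(g,s)$ for the total Shapley value of row $j$ in the finite game $z\mapsto g(X(s,z))$.

Let $\Pi(P,s)$ be any refinement of $P$ into cells $P_{ja}\subseteq P_j$ with $\mu(P_{ja})=s_{ja}\mu(P_j)$. Then
$$\psi_{\Pi(P,s)}v(P_j)=\Psi_j(g_P,s). \tag{3}$$

**Definition 3.** *Zipf splitting*: For $N\ge2$, set $n=\lceil e^{8N}\rceil$ and $M=N+n$. Draw $\log\epsilon$ uniformly from $[-2N,-N]$. Independently, draw i.i.d. variables $R_{ja}$, for $j\le m$ and $a\le N$, with density proportional to $r^{-2}$ on $[1,N^2]$. Row $j$ of the random splitting $s^N$ has $N$ *large pieces* of sizes $\epsilon R_{ja}/N$. The rest of the row is cut into $n$ equal *small pieces*.

The large pieces of a row have total size at most $\beta_N=N^2e^{-N}<1$. The $k$th largest is typically of order $\epsilon/k$, which explains the name.

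## 4 THEORETICAL LIMITS OF SHAPLEY VALUES

We first compute expected Shapley values under Zipf splitting. We then pass to games on the continuum and remove the randomness.

### 4.1 Limit of Zipf Splitting

The following two lemmas are proved in Appendix A.

**Lemma 1.** *Every member of $\mathcal G_m$ is a difference of two nondecreasing members of $\mathcal G_m$.*

**Lemma 2.** *Let $R_1,\dots,R_N$ be as in Definition 3, and let $\xi_1,\dots,\xi_N$ be Bernoulli$(t)$, all independent. Let $p_{N,t,\tau}$ be the density of $\frac1N\sum_a(\xi_a-\tau)R_a$. Let $p_t$ be the Cauchy density with scale and center*
$$\sigma(t)=\pi t(1-t),\qquad b(t)=t(1-t)\log\frac t{1-t}.$$
*Then $\|p_{N,t,\tau}-p_t\|_\infty\to0$, uniformly for $t$ in a compact subset of $(0,1)$ and $|\tau-t|\le1/N$.*

The exponent in Definition 3 is what makes this law symmetric for every $t$. A piece of size $r$ contributes $(1-t)r$ with probability $t$, and $-tr$ with probability $1-t$. Under the density $r^{-2}$, both tails have weight $t(1-t)$.

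For $g\in\mathcal G_m$ and $\delta>0$, define
$$G_\delta(x)=\frac1\delta\int_{\mathbb R}\big[g(t\mathbf 1+\delta x)-g(t\mathbf 1)\big]\,dt .$$
The integrand has bounded support, and $G_\delta(x+a\mathbf 1)=G_\delta(x)+a\,g(\mathbf 1)$. If $g$ is nondecreasing, then so is $G_\delta$, which is therefore $g(\mathbf 1)$-Lipschitz in the sup norm. By Lemma 1, the functions $G_\delta$ are Lipschitz uniformly in $\delta$ for every $g\in\mathcal G_m$.

Let $Z$ have $m$ independent standard Cauchy coordinates, and put
$$C_j(g,\delta)=\mathbb E\,\partial_jG_\delta(Z),\qquad \overline C_j(g,N)=\frac1N\int_{-2N}^{-N}C_j(g,e^\ell)\,d\ell .$$

**Theorem 1.** (Limit of Zipf splitting) *For every $g\in\mathcal G_m$ and $j\le m$,*
$$\mathbb E\,\Psi_j(g,s^N)-\overline C_j(g,N)\longrightarrow0 .$$

*Proof.* By Lemma 1 and linearity, assume that $g$ is nondecreasing and $g(\mathbf 1)=1$. For each fixed mask, $X(s^N,z)$ has a density on some face of the cube. Monotone functions are Lebesgue measurable on each face, so the expectation is defined.

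Both $(\Psi_j)_j$ and $(C_j)_j$ are probability vectors. It therefore suffices to prove, for every $j$,
$$\liminf_N\big(\mathbb E\,\Psi_j(g,s^N)-\overline C_j(g,N)\big)\ge0. \tag{4}$$
Fix $0<\eta<1/4$ and $A>0$. All $o(1)$ terms below refer to $N\to\infty$ with $m,\eta,A$ fixed.

*Step 1: keep only the contributions of small pieces.* Every small piece has size at least $h=(1-\beta_N)/n$. Put
$$\Delta(x)=\frac{g(x+he_j)-g(x)}h\ge0 .$$
Exclude one small piece of row $j$, and include every other piece independently with probability $t$. Call the resulting point $X(t)$. All marginal contributions are nonnegative, so Owen's formula gives
$$\mathbb E\,\Psi_j(g,s^N)\ge(1-\beta_N)\int_0^1\mathbb E\,\Delta(X(t))\,dt. \tag{5}$$

*Step 2: compare $X(t)$ with a Cauchy vector.* Let $\tau_i$ be the fraction of the small pieces of row $i$ that are included. Let $\xi_{ia}$ indicate inclusion of its large pieces. Then
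$$X_i(t)=\tau_i+\frac\epsilon N\sum_{a\le N}(\xi_{ia}-\tau_i)R_{ia}.$$
Given $\epsilon$, these coordinates are independent. Moreover, $\tau_i$ is independent of $\epsilon$, the $\xi_{ia}$ and the $R_{ia}$.

Since $\mathbb E(\tau_i-t)^2\le1/n$, with probability at least $1-me^{-2N}$ we have $|\tau_i-t|\le e^{-3N}$ for all $i$. On this event, $|\tau_i-t|/\epsilon\le e^{-N}$. Condition on such $\tau_i$ and apply Lemma 2. The standard Cauchy density is uniformly continuous, and is bounded below on $[-A,A]$. Hence the conditional density of
$$\frac{X(t)-(t+\epsilon b(t))\mathbf 1}{\epsilon\sigma(t)}$$
is at least $1-o(1)$ times the density of $Z$ on $[-A,A]^m$. This holds uniformly in $\epsilon$ and in $t\in T=[\eta/2,1-\eta/2]$.

Writing $F(t,\ell)=\mathbb E\big[1_{\{\|Z\|_\infty\le A\}}\Delta(t\mathbf 1+e^\ell Z)\big]$, we obtain
$$\mathbb E\big[\Delta(X(t))\mid\epsilon=e^\ell\big]\ge(1-o(1))\,F\big(t+e^\ell b(t),\ \ell+\log\sigma(t)\big). \tag{6}$$

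*Step 3: change variables.* On $T\times[-2N,-N]$, the map
$$(t,\ell)\mapsto\big(t+e^\ell b(t),\ \ell+\log\sigma(t)\big)$$
has Jacobian $1+O(e^{-N})$. Choose $B$ with $-B\le\log\sigma\le0$ on $T$.

For large $N$, the image contains $[\eta,1-\eta]\times[-2N,-N-B]$. Indeed, given $(t',\ell')$ in that rectangle, the intermediate value theorem gives $t\in T$ with $t+e^{\ell'}b(t)/\sigma(t)=t'$. We then take $\ell=\ell'-\log\sigma(t)$.

Since $F\ge0$, the area formula together with (5) and (6) yields
$$\mathbb E\,\Psi_j(g,s^N)\ge\frac{1-o(1)}N\int_{-2N}^{-N-B}\int_\eta^{1-\eta}F(t,\ell)\,dt\,d\ell. \tag{7}$$

*Step 4: remove the cutoffs.* Let $\delta=e^\ell\in[e^{-2N},e^{-N}]$. For every $x$,
$$\int_{\mathbb R}\Delta(t\mathbf 1+\delta x)\,dt=\frac{G_\delta(x+(h/\delta)e_j)-G_\delta(x)}{h/\delta}\in[0,1].$$
At $x=Z$, the expectation is an average of $\mathbb E\,\partial_jG_\delta(Z+ue_j)$ over $0\le u\le h/\delta\le e^{-6N}$. We have $0\le\partial_jG_\delta\le1$, and translation of the Cauchy density is continuous in $L^1$. So this expectation is $C_j(g,\delta)+o(1)$, uniformly in $\delta$.

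Monotonicity gives $h\Delta(x)\le g(x+h\mathbf 1)-g(x)$, and hence
$$\int_{t_0}^{t_1}\Delta(t\mathbf 1+y)\,dt\le g((t_1+h)\mathbf 1+y)-g(t_0\mathbf 1+y).$$
Apply this to the two half-lines outside $[\eta,1-\eta]$. Once $A\delta+h\le\eta$, we get
$$\int_\eta^{1-\eta}F(t,\ell)\,dt\ge C_j(g,\delta)-E_{\eta,A}-o(1),$$
where
$$E_{\eta,A}=\mathbb P(\|Z\|_\infty>A)+g(2\eta\mathbf 1)+1-g((1-2\eta)\mathbf 1).$$

The interval of length $B$ omitted in (7) contributes at most $B/N$ to $\overline C_j$. The left side of (4) is therefore at least $-E_{\eta,A}$. Letting $A\to\infty$ and $\eta\to0$ proves (4). ∎

### 4.2 Limit of Random Partitions

Fix a free ultrafilter $\mathcal U$ on the positive integers. Limits over $P$ are taken along refinement, over partitions in which $S$ is a union of cells.

**Theorem 2.** (Limit of random partitions) *For every $v\in Q$ and coalition $S$, the limit*
$$\varphi v(S)=\lim_P\ \lim_{N\to\mathcal U}\ \mathbb E\,\psi_{\Pi(P,s^N)}v(S) \tag{8}$$
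*exists, and $\varphi$ extends to a value of norm one on $\overline Q$. If the limit (2) exists for every $y$, then $\varphi v=\varphi^{\mathrm M}v$, and the inner limit is an ordinary limit for all sufficiently fine $P$.*

*Proof.* We use the following fact. If functions $U_\delta$ are uniformly Lipschitz and tend to zero pointwise, then
$$\int\rho\,\partial_eU_\delta\to0\qquad\text{for every }\rho\in L^1\text{ and every direction }e. \tag{9}$$
For smooth compactly supported $\rho$, this follows by integration by parts. The general case follows by density.

Write $A_Px=\sum_jx_j\mu(P_j)$, and let $G^P_\delta$ be the function $G_\delta$ associated with $g_P$. By linear independence, there is a partition $P^0$ for which $A_{P^0}$ is onto $\mathbb R^d$. Choose a linear right inverse $L$ of $A_{P^0}$ and set $H_\delta=G_\delta^{P^0}\circ L$. These functions have a common Lipschitz constant $\Lambda$.

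Let $P$ refine $P^0$. Fix $x$, and put $x'=LA_Px$ and $r=\max(\|x\|_\infty,\|x'\|_\infty)$. The numbers $g_P(t\mathbf 1+\delta x)$ and $g_{P^0}(t\mathbf 1+\delta x')$ agree unless $t$ is within $\delta r$ of $0$ or $1$. On those two intervals their difference tends to zero uniformly, by continuity at the endpoints. Thus
$$G^P_\delta(x)-H_\delta(A_Px)\to0 .$$
Let $\rho_P$ be the density of $A_PZ$. By (9),
$$\sum_{P_j\subseteq S}C_j(g_P,\delta)-\int\rho_P\,\partial_{\mu(S)}H_\delta\longrightarrow0\qquad(\delta\downarrow0). \tag{10}$$

The characteristic function of $\rho_P$ is $\exp(-\sum_j|y\cdot\mu(P_j)|)$. Under refinement it decreases to $e^{-\|y\|_\mu}$, locally uniformly by Dini's theorem. It is dominated by the integrable function corresponding to $P^0$. By Lévy's continuity theorem the limit is a characteristic function, and Fourier inversion gives $\rho_P\to\rho_\mu$ uniformly. As these are probability densities, the convergence also holds in $L^1$.

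By (3), Theorem 1 and (10), the inner limit in (8) is within $\Lambda|\mu(S)|\,\|\rho_P-\rho_\mu\|_1$ of
$$\lim_{N\to\mathcal U}\frac1N\int_{-2N}^{-N}\Big(\int\rho_\mu\,\partial_{\mu(S)}H_{e^\ell}\Big)d\ell .$$
This number does not depend on $P$, so the outer limit exists.

Linearity, finite additivity, efficiency and positivity pass to the limit. Inequality (1) gives $\|\varphi v\|\le\|v\|$. The function $g_P$ of $v\circ\theta$ is the function $g_{\theta P}$ of $v$, which proves symmetry.

Extend $\varphi$ to $\overline Q$ by continuity. If $v\in\overline Q$ is monotone, then $\|\varphi v\|\le\|v\|=v(I)=\varphi v(I)$, so $\varphi v\ge0$. The extension is therefore a value.

Finally, suppose that (2) exists. The same endpoint estimate gives
$$\tfrac12\big(H_\delta(y)-H_\delta(-y)\big)\to Df(y),$$
so $Df$ is Lipschitz. Since $\rho_P$ is even, we may replace $H_\delta$ in (10) by its odd part. By (9), the inner limit in (8) is then the ordinary limit $\int\rho_P\,\partial_{\mu(S)}Df$. Refining $P$ gives $\varphi^{\mathrm M}v(S)$. ∎

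**Corollary 1.** *Suppose that (2) exists for every $y$, that each cell of $P$ has positive measure under at most one $\mu_i$, and that $S$ is a union of cells. Then $\mathbb E\,\psi_{\Pi(P,s^N)}v(S)\to\varphi^{\mathrm M}v(S)$.*

*Proof.* We can take $P^0=P$. Moreover, $\sum_j|y\cdot\mu(P_j)|=\sum_i|y_i|=\|y\|_\mu$, so $\rho_P=\rho_\mu$. ∎

### 4.3 Limit of Deterministic Partitions

Let $\Sigma_N$ be the set of splittings in which each row has $N$ positive pieces of total size at most $\beta_N$, followed by $n$ equal pieces. This set is convex and contains every outcome of $s^N$.

The quantity $\Psi_j(g,s)$ is a sum of SHAP attributions at the input $s$, for the predictor that applies $g$ to the row sums. If $g$ is Lipschitz, the argument of Khan et al. (2024) shows that it is continuous in $s$. For general $g$ it can jump, but the jumps vanish as $N$ grows.

**Lemma 3.** (Robustness to cell sizes) *For every $g\in\mathcal G_m$ and $j\le m$,*
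$$\sup_{s\in\Sigma_N}\ \limsup_{\Sigma_N\ni s'\to s}|\Psi_j(g,s')-\Psi_j(g,s)|\longrightarrow0 .$$

*Proof.* Again assume that $g$ is nondecreasing and $g(\mathbf 1)=1$. Order the $K=mM$ pieces uniformly at random. Let $z^k$ be the mask of the first $k$ pieces, and put $g_k(s)=g(X(s,z^k))$. Let $I_k$ indicate that the $k$th piece lies in row $j$. Then
$$\Psi_j(g,s)=\mathbb E\sum_{k=1}^KI_k\big(g_k(s)-g_{k-1}(s)\big).$$

Set $k_0=\lceil\sqrt M\rceil$ and $k_1=K-k_0$. Any $k_0$ pieces cover at most $\eta_N=\beta_N+k_0/n$ of each row. For every $s\in\Sigma_N$, it follows that
$$g_{k_0}(s)+1-g_{k_1}(s)\le\omega_N:=g(\eta_N\mathbf 1)+1-g((1-\eta_N)\mathbf 1),$$
and $\omega_N\to0$.

The terms with $k\le k_0$ or $k>k_1$ total at most $\omega_N$. Sum the remaining terms by parts. The boundary term $I_{k_1}g_{k_1}-I_{k_0+1}g_{k_0}$ is within $\omega_N$ of $I_{k_1}$, whose mean is $1/m$. Hence
$$\Big|\Psi_j(g,s)-\frac1m-\mathbb E\sum_{k_0<k<k_1}\theta_k\,g_k(s)\Big|\le2\omega_N. \tag{11}$$
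Here, with $a_k=I_1+\dots+I_k$,
$$\theta_k=\mathbb E[I_k-I_{k+1}\mid z^k]=\frac{a_k}k-\frac{M-a_k}{K-k}\in[-1,1].$$
These weights do not depend on $s$.

We now compare $s$ and $s'$ one mask at a time. Put
$$J(x)=\lim_{u\downarrow0}\big[g(x+u\mathbf 1)-g(x-u\mathbf 1)\big],\qquad J_k=J(X(s,z^k))\in[0,1].$$
For each mask, $X(s',z)\to X(s,z)$ as $s'\to s$. There are finitely many masks, so (11) gives
$$\limsup_{s'\to s}|\Psi_j(g,s')-\Psi_j(g,s)|\le4\omega_N+\mathbb E\sum_{k_0<k<k_1}|\theta_k|J_k. \tag{12}$$

Let $w=\lceil M^{1/10}\rceil$. Call an order *good* if both of the following hold:

- $|\theta_k|\le2M^{-1/5}$ whenever $k_0<k<k_1$;
- every $w$ consecutive pieces include a piece from every row.

Hoeffding's (1963) inequality for sampling without replacement states that $\mathbb P(|a_k/k-1/m|>u)\le2e^{-2ku^2}$. It applies equally to the last $K-k$ pieces. A given window misses a given row with probability at most $e^{-w/m}$. Therefore
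$$\mathbb P(\text{not good})\le K\big(4e^{-2M^{1/10}}+me^{-w/m}\big)=o(1/K).$$

In a good order, $X(s,z^{k+w})$ strictly exceeds $X(s,z^k)$ in every coordinate. Along any sequence that increases strictly in every coordinate, the values of $J$ sum to at most $1$. Splitting the indices by residue modulo $w$ gives $\sum_kJ_k\le w$.

The right side of (12) is thus at most $4\omega_N+2wM^{-1/5}+o(1)$. This tends to zero uniformly in $s$. ∎

**Theorem 3.** (Partition value) *The value $\varphi$ of Theorem 2 is a partition value on $\overline Q$. In particular, whenever Definition 2 applies, $\varphi^{\mathrm M}v(S)$ is the limit of Shapley values along an $S$-admissible sequence.*

*Proof.* We claim that, for every $v\in\overline Q$, coalition $S$ and $\gamma>0$, every partition has a refinement $\Pi$ with $S$ a union of cells and
$$|\psi_\Pi v(S)-\varphi v(S)|\le\gamma. \tag{13}$$
By (1) and $\|\varphi\|=1$, it suffices to treat $v\in Q$.

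By Theorem 2, there is a refinement $P$ of the given partition such that, for infinitely many $N$,
$$|\mathbb E\,\Psi(s^N)-\varphi v(S)|\le\gamma/2,\qquad\text{where }\Psi(s)=\sum_{P_j\subseteq S}\Psi_j(g_P,s).$$
By Lemma 3, we can choose such an $N$ for which $\limsup_{s'\to s}|\Psi(s')-\Psi(s)|\le\gamma/2$ at every $s\in\Sigma_N$.

Let $y=\mathbb E\,\Psi(s^N)$. The sets $\{\Psi\le y\}$ and $\{\Psi\ge y\}$ are nonempty and cover the connected set $\Sigma_N$. Their relative closures therefore share a point $s$. At this point $|\Psi(s)-y|\le\gamma/2$. By (3), the partition $\Pi(P,s)$ satisfies (13).

Start with $\Pi_1=\{S,I\setminus S\}$. For $k\ge2$, apply (13) with $\gamma=1/k$ to the common refinement of $\Pi_{k-1}$ and the dyadic partition of level $k$. The resulting sequence is $S$-admissible and has the required limit. ∎

### 4.4 Connecting the Axiomatic and Asymptotic Approaches

The games in $BV$ that have an asymptotic value form a symmetric linear space $ASYMP$, on which the asymptotic value is a value (Aumann and Shapley, 1974). Theorem 3 shows that it is consistent with the Cauchy formula.

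**Corollary 2.** *The value $\varphi$ equals the asymptotic value on $\overline Q\cap ASYMP$. The two operators extend to a single partition value on $\overline Q+ASYMP$.*

*Proof.* The first statement follows by using the sequence from Theorem 3. It makes the common linear extension well defined, and that extension is symmetric and efficient. For $v\in\overline Q$ and $v'\in ASYMP$, the sequence chosen for $(v,S)$ also gives the required limit for $(v+v',S)$. Positivity follows because Shapley values of monotone games are nonnegative. ∎

The random partitions in Corollary 1 do not depend on $f$, whereas the deterministic sequence in Theorem 3 does. This dependence is unavoidable for every value.

**Theorem 4.** (No common sequence) *There are a partition $P=(P_1,\dots,P_m)$ and glove games $v_1,\dots,v_m\in Q$ with the following property. For every value $\varphi'$ on $Q$, and every increasing sequence $(\Pi_k)$ of refinements of $P$ generating the Borel sets,*
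$$\liminf_k\ \max_i\,|\psi_{\Pi_k}v_i(P_i)-\varphi'v_i(P_i)|\ge10^{-4}.$$

A glove game is a minimum of mutually singular non-atomic probability measures. The proof is in Appendix A. It develops the unequal-cell idea behind the three-handed glove example of Aumann and Shapley (1974).

## 5 EXAMPLES

**Markets.** Let $f$ be continuous, concave, nondecreasing and homogeneous of degree one on $\mathbb R^d_+$. The difference quotients in (2) are bounded by $\|y\|_\infty f(\mathbf 1)$ and converge for each $t\in(0,1)$. Writing $f'$ for the one-sided directional derivative, we get
$$Df(y)=\tfrac12\big(f'(\mathbf 1;y)-f'(\mathbf 1;-y)\big).$$
Theorems 2 and 3 therefore recover the Mertens value of every such market.

For the market in Section 1, the variables $Z_1$, $(Z_2+Z_3)/2$ and $(Z_4+Z_5)/2$ are independent standard Cauchy variables. By Corollary 1, the expected share of the first type tends to $1/3$.

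**Voting in several houses.** Let $v(S)=1$ if $\mu_i(S)\ge q_i$ for all $i$, and $v(S)=0$ otherwise, where $0<q_i<1$. Let $H$ be the set of houses with the largest quota. Direct integration gives $Df(y)=\frac12(\min_{i\in H}y_i+\max_{i\in H}y_i)$. For $Y$ with density $\rho_\mu$, the partition value is
$$\varphi v=\sum_{i\in H}\mathbb P\Big(Y_i=\min_{l\in H}Y_l\Big)\,\mu_i .$$
This holds for any number of houses, including houses with overlapping electorates.

## 6 CONCLUSION AND LIMITATIONS

The Cauchy law in the Mertens value is the fluctuation law of a random coalition when the largest cells follow Zipf's law. Shapley values are robust to changes in cell sizes, so their average is nearly attained by one partition. Together these facts give a partition value on all of $\overline Q$.

Mertens's full domain contains games outside $\overline Q$, and we make no claim about them or about games with atoms. When (2) fails, our value uses logarithmic averaging and an ultrafilter. We do not show that every choice of generalized limit in Neyman's construction gives a partition value. Our deterministic sequence depends on both $v$ and $S$, as Definition 1 allows, and we do not know whether the dependence on $S$ can be removed. The number of cells has not been optimized.

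## A DETAILED PROOFS

### A.1 Lemma 1

*Proof.* Work on the cube and extend by $x\mapsto[x]$ at the end. Let $V(x)$ and $W(x)$ be the suprema of the variation of $g$ along increasing chains in $[0,x]$ and $[x,\mathbf 1]$, respectively.

We first show that $V(x)\to0$ as $x\to0$. Otherwise there is $a>0$ such that every cube $[0,\eta]^m$ contains a chain of variation greater than $2a$. For small $\eta$, we have $|g|\le a/(2m)$ on this cube.

The set of nonzero coordinates changes at most $m$ times along the chain, and those steps contribute at most $a$. Hence some subchain has constant nonempty support and variation at least $a/m$. One support occurs for arbitrarily small $\eta$. Given a subchain with that support, another with the same support and sufficiently small $\eta$ lies entirely below it. Concatenating such subchains contradicts $\|g\|<\infty$.

Applying the same argument to $g(\mathbf 1)-g(\mathbf 1-x)$ shows that $W(x)\to0$ as $x\to\mathbf 1$. Now set
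$$u(x)=\min\Big\{V(x)+\frac{\|g\|+2}m\sum_jx_j,\ \ \|g\|+1-W(x)\Big\}.$$
For $x\le y$, each entry of the minimum increases by at least $|g(y)-g(x)|$, and hence so does $u$. Thus $u$ and $u-g$ are nondecreasing.

Near $0$ the first entry is the smaller one, and near $\mathbf 1$ the second is. So $u(0)=0$ and $u$ is continuous at both points. The required decomposition is $g=u-(u-g)$. ∎

### A.2 Lemma 2

*Proof.* We follow the classical Fourier proof of the local limit theorem (Gnedenko and Kolmogorov, 1954). By compactness, it suffices to consider sequences $t_N\to t\in(0,1)$ and $|\tau_N-t_N|\le1/N$, and to prove that $p_{N,t_N,\tau_N}\to p_t$ uniformly. Choose $\eta>0$ with $\tau_N\in[\eta,1-\eta]$ for all large $N$.

Let $\chi(u)=\int_1^\infty e^{iur}r^{-2}\,dr$. Substitute $y=|u|r$ and use $\int_0^\infty(1-\cos y)y^{-2}\,dy=\pi/2$. For a real constant $\kappa$, this gives
$$\chi(u)=1-\tfrac\pi2|u|+iu(\kappa-\log|u|)+O(u^2)\qquad(u\to0). \tag{14}$$
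Also, $|\chi(u)|<1$ for $u\ne0$, and $\chi(u)\to0$ at infinity. Together with (14), these facts give $|\chi(u)|\le1-c\min(|u|,1)$ for some $c>0$.

The characteristic function $\chi_N$ of $R_1$ satisfies $|\chi_N-\chi|\le2N^{-2}$. The density of $R_1$ has total variation at most $4$, so $|\chi_N(u)|\le4/|u|$.

One summand $(\xi_1-\tau_N)R_1$ has characteristic function
$$\phi_N(u)=t_N\,\chi_N((1-\tau_N)u)+(1-t_N)\,\chi_N(-\tau_Nu).$$
For fixed $u\ne0$, equation (14) gives
$$N\big(\phi_N(u/N)-1\big)=-\sigma(t)|u|+iu\,b(t)+iu(t_N-\tau_N)\big(\kappa-\log|u/N|\big)+o(1).$$
The third term tends to zero. Thus $\phi_N(u/N)^N$ converges pointwise to the characteristic function of $p_t$.

The bounds on $\chi$ and $\chi_N$ imply
$$|\phi_N(u)|\le\min\Big\{1-c\eta\min(|u|,1)+2N^{-2},\ \frac4{\eta|u|}\Big\}.$$
For $|u|\le N$, it follows that $|\phi_N(u/N)|^N\le e^{1-c\eta|u|}$. For large $N$,
$$\int_{|u|>N}|\phi_N(u/N)|^N\,du\le(1-c\eta/2)^{N-2}\,\frac{32N}{\eta^2}\longrightarrow0 .$$
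The characteristic functions therefore converge in $L^1$. Fourier inversion gives uniform convergence of the densities. ∎

### A.3 Theorem 4

*Proof.* Let $q=9999$, $r=5000q$ and $m=qr+1$. Divide $I$ into $m$ intervals $P_i$ of equal length, and let $\mu_i$ be uniform on $P_i$. For each $i$, divide the other indices into $q$ groups of size $r$. Let $\nu_{i1},\dots,\nu_{iq}$ be the averages of the measures in these groups, and define
$$v_i=\min(\mu_i,\nu_{i1},\dots,\nu_{iq}).$$
The carriers of these $q+1$ measures partition $I$, and Borel automorphisms permute the carriers together with their measures. Symmetry and efficiency give $\varphi'v_i(P_i)=1/(q+1)=10^{-4}$.

Fix $\Pi=\Pi_k$. Choose $i$ maximizing $\sum_{B\in\Pi}\mu_i(B)^2$, and call this maximum $\lambda^2$. The measures are non-atomic and the partitions generate the Borel sets, so $\lambda\le1/200$ for all large $k$.

For $t\in[1/4,3/4]$, let $S_t$ contain each cell independently with probability $t$. The variable $Y=\mu_i(S_t)-t$ has mean zero and satisfies
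$$\tfrac3{16}\lambda^2\le\mathbb EY^2\le\tfrac14\lambda^2,\qquad \mathbb EY^4\le\lambda^4 .$$
By Hölder's inequality, its negative part satisfies
$$\mathbb EY_-=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac\lambda{25}.$$
The Paley–Zygmund inequality now gives $\mathbb P(Y\le-\lambda/50)\ge1/625$.

Each $\nu_{il}(S_t)$ has mean $t$ and variance at most $\lambda^2/(4r)$. By Chebyshev's inequality,
$$\mathbb P\Big(\min_l\nu_{il}(S_t)\ge t-\lambda/100\Big)\ge1-\frac{2500q}r=\frac12 .$$
This event is independent of $Y$, because $\Pi$ refines $P$.

When both events occur, every cell $B\subseteq P_i$ with $\mu_i(B)\le\lambda/100$ satisfies
$$v_i(S_t\cup B)-v_i(S_t\setminus B)=\mu_i(B).$$
The other cells of $P_i$ have total $\mu_i$-measure at most $100\lambda\le1/2$. Integrating Owen's formula over $t\in[1/4,3/4]$ gives
$$\psi_\Pi v_i(P_i)\ge\frac12\cdot\frac1{625}\cdot\frac12\cdot\frac12=2\cdot10^{-4}.$$
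This exceeds $\varphi'v_i(P_i)$ by at least $10^{-4}$. ∎
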